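# SHARP CONDITIONS ON THE METRICS IN GRADIENT PROJECTION FOR CONVEX MINIMIZATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable metric projected (or proximal) gradient method on solvable convex problems with Lipschitz gradient in an infinite-dimensional Hilbert space. The steps are Armijo steps, the step parameters are bounded above and away from zero, and the $n$-th metric has its spectrum in $[\kappa_n^{-1/2},\kappa_n^{1/2}]$. For nonincreasing $\kappa_n$, weak convergence, boundedness and the rate $O(1/n)$ are each guaranteed if and only if $\sum(\kappa_n-1)^2/n<\infty$. For constant $\kappa_n>1$, the worst rate is exactly $n^{-\gamma}$, with an explicit $\gamma<1$. For nondecreasing $\kappa_n$, a minimizing sequence is guaranteed if and only if $\sum 1/(n\sqrt{\kappa_n})=\infty$.

## 1. Introduction

Daniel [9] proved that gradient projection in Hilbert space minimizes a smooth convex functional over a bounded closed convex set even when the metric $A_n$ changes arbitrarily within fixed bounds $mI\le A_n\le MI$. When the level sets are bounded and the gradient is Lipschitz, the error is $O(1/n)$ [12].

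To remove boundedness, or to make the iterates converge, later authors have usually required summable changes of metric, or condition numbers with $\sum(\kappa_n-1)<\infty$ [4, 5, 7, 8, 15]. That approach remains in use [3, 16]. Another is to assume a Kurdyka–Łojasiewicz inequality [6]. We shall determine how much freedom the metrics can be given on general convex problems.

Let $\mathcal H$ be a real Hilbert space and let $F=f+h$. Here $f$ is convex and continuously Fréchet differentiable on $\mathcal H$, and $h$ is proper, convex and lower semicontinuous, with domain $C$. Constrained minimization is the case in which $h$ is the indicator of $C$. Given $x_n\in C$, a number $\alpha_n>0$, and a bounded, self-adjoint, coercive operator $A_n$, put

$$x_n'=\arg\min_x\Big\{\langle\nabla f(x_n),x-x_n\rangle+h(x)+\frac1{2\alpha_n}\langle A_n(x-x_n),x-x_n\rangle\Big\},\tag{1.1}$$

$$p_n=x_n'-x_n,\qquad \pi_n=-\langle\nabla f(x_n),p_n\rangle+h(x_n)-h(x_n').$$

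**Definition 1.1** Fix $\sigma\in(0,1]$. A sequence $x_{n+1}=x_n+t_np_n$, $n\ge0$, is a *run* if $\alpha_n\le\bar\alpha<\infty$ and $t=t_n\in(0,1]$ satisfies

$$F(x_n)-F(x_n+tp_n)\ge\sigma t\pi_n.\tag{1.2}$$

It is an *Armijo run* [1] if $\sigma<1$ and $t_n$ is the largest of $1,\theta,\theta^2,\dots$ satisfying Equation 1.2, for a fixed $\theta\in(0,1)$.

This is the backtracking rule of [9] with a linear forcing function. We do not allow the further move, permitted there, to an arbitrary point of low value, since it would destroy all control of the iterates.

Only $A_n/\alpha_n$ enters Equation 1.1, so we normalize the bounds on the metric as

$$\kappa_n^{-1/2}I\le A_n\le\kappa_n^{1/2}I.\tag{1.3}$$

The hypothesis of [9] corresponds to $\kappa_n\equiv M/m$.

To summarize the results, let $\mathcal H$ be infinite-dimensional. Consider all problems in which $F$ attains its minimum $F^*$ and $\nabla f$ is Lipschitz on $C$, and all Armijo runs satisfying Equation 1.3 with $\inf\alpha_n>0$.

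**(a)** If $\kappa_n$ is nonincreasing, then

$$\sum_n\frac{(\kappa_n-1)^2}{n+1}<\infty\tag{1.4}$$

is necessary and sufficient for each of three properties: all runs converge weakly; all runs are bounded; all runs have $F(x_n)-F^*=O(1/n)$ (Theorems 4.1, 5.1, 6.2).

**(b)** If $\kappa_n\equiv M/m>1$, then all runs have $F(x_n)-F^*=O(n^{-\gamma})$, where

$$\gamma=\frac{2\sigma\sqrt{mM}}{(\sqrt M-\sqrt m)^2+2\sigma\sqrt{mM}},$$

and one fixed run has exactly this order (Theorems 3.1, 6.1).

**(c)** If $\kappa_n$ is nondecreasing, then all runs are minimizing sequences if and only if

$$\sum_n\frac1{(n+1)\sqrt{\kappa_n}}=\infty\tag{1.5}$$

(Theorems 3.2, 6.3).

Thus $\kappa_n-1$ may decay as slowly as $(\log n)^{-1/2-\varepsilon}$, but not as $(\log n)^{-1/2}$. The usual summability condition already excludes $1/n$.

The sufficient conditions hold in every dimension and under weaker hypotheses than those just listed. Our basic estimate adapts the classical fixed-metric energy argument [11]. For earlier results on minimizing sequences without boundedness, in the unconstrained case, see [17]. Related work on inexact proximal steps is discussed in Section 7.

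## 2. Step-length in a variable metric.

Throughout we write $\tau_n=t_n\alpha_n$, $\delta_n=F(x_n)-F(x_{n+1})$, and

$$\nu_n=\tfrac12\big(\kappa_n^{1/2}+\kappa_n^{-1/2}\big)-1,\qquad q_n=\frac{\nu_n}\sigma,\qquad\gamma_n=\frac1{1+q_n}.$$

Then $\sigma\kappa_n^{-1/2}\le\gamma_n\le2\kappa_n^{-1/2}$. If $\kappa_n$ is bounded, $\nu_n$ lies between two positive multiples of $(\kappa_n-1)^2$. We also put

$$S_0=\frac{\bar\alpha}\sigma,\qquad S_n=S_0+\sum_{k<n}(1+q_k)\tau_k,\qquad T_n=S_0+\sum_{k<n}\tau_k,$$

so that $\tau_n\le S_0\le T_n\le S_n$.

The first lemma is a form of the Kantorovich inequality, with its converse.

**Lemma 2.1:** Let $\kappa\ge1$, let $\nu$ correspond to $\kappa$ as above, and let $p,v\in\mathcal H$. There is a self-adjoint $A$ with $\kappa^{-1/2}I\le A\le\kappa^{1/2}I$ and $Ap=v$ if and only if

$$\|p-v\|^2\le2\nu\langle p,v\rangle.\tag{2.1}$$

In that case $A$ can be taken to be the identity on the orthogonal complement of $p$ and $v$.

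**Proof:** On $[\kappa^{-1/2},\kappa^{1/2}]$ we have $(1-\lambda)^2\le2\nu\lambda$, so necessity follows from the spectral theorem.

For sufficiency we may assume $p\ne0$. With $c=1+\nu$, Equation 2.1 reads $\|v-cp\|^2\le(c^2-1)\|p\|^2$. On the span of $p$ and $v$ choose a self-adjoint isometry $J$ with $\|v-cp\|\,Jp=\|p\|(v-cp)$, and set $A=cI+(\|v-cp\|/\|p\|)J$ there. The bounds hold because $c\pm\sqrt{c^2-1}=\kappa^{\pm1/2}$.

Q.E.D.

In order to include the metrics of [7, 8, 15], we allow the identity in Equation 1.3 to be replaced by a moving reference metric.

**Definition 2.1** Bounded self-adjoint operators $B_n$ form a *reference sequence* if $B_n\ge bI$ for some $b>0$ and $B_{n+1}\le(1+\varepsilon_n)B_n$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. We write $\langle x,y\rangle_n=\langle B_nx,y\rangle$, and $\|\cdot\|_n$ for the associated norm.

The generalization of Equation 1.3 is

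$$\kappa_n^{-1/2}B_n\le A_n\le\kappa_n^{1/2}B_n.\tag{2.2}$$

**Theorem 2.1:** Let a run satisfy Equation 2.2 for a reference sequence. Let $w\in C$ be such that $\Delta_n=F(x_n)-F(w)\ge0$ for all $n$, and put

$$E_n=\|x_n-w\|_n^2+2(S_0+S_n)\Delta_n.$$

Then

$$E_{n+1}\le(1+\varepsilon_n)\Big(1+\frac{q_n\tau_n}{S_n}\Big)E_n.\tag{2.3}$$

In particular, if $B_n\equiv I$, then

$$2\Delta_n\le\frac{E_n}{S_n}\le\frac{E_0}{S_0}\prod_{k<n}\Big(1-\frac{\tau_k}{S_{k+1}}\Big).\tag{2.4}$$

**Proof:** We omit the subscript $n$ where possible, and put $y=x_n-w$ and $r=\|y\|_n$. By Equation 1.1, $-\nabla f(x_n)-Ap/\alpha$ is a subgradient of $h$ at $x_n'$. Evaluate its subgradient inequality at $w$ and add $f(w)\ge f(x_n)-\langle\nabla f(x_n),y\rangle$. This gives

$$\langle Ap,y\rangle+\langle Ap,p\rangle\le\alpha(\pi-\Delta_n).\tag{2.5}$$

Equation 2.5 holds for every $w\in C$. The choice $w=x_n$ yields

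$$\langle Ap,p\rangle\le\alpha\pi.\tag{2.6}$$

Hence $\delta\ge\sigma t\pi\ge0$ and $\tau\pi\le S_0\delta$.

Let $v=B_n^{-1}Ap$, so that $\langle v,\cdot\rangle_n=\langle Ap,\cdot\rangle$. Lemma 2.1, applied to $B_n^{-1}A$ in the inner product $\langle\cdot,\cdot\rangle_n$, gives

$$t^2\|p-v\|_n^2\le2\nu t^2\langle Ap,p\rangle\le2q\tau\delta.$$

Also $\|p\|_n^2\le\sqrt\kappa\,\langle Ap,p\rangle\le(2+2\nu)\langle Ap,p\rangle$. Since $t\le1$, it follows that

$$t^2\|p\|_n^2\le2t\langle Ap,p\rangle+2q\tau\delta.$$

Insert these bounds and Equation 2.5 in the identity

$$\|y+tp\|_n^2=r^2+2t\langle Ap,y\rangle+2t\langle p-v,y\rangle_n+t^2\|p\|_n^2.$$

The result is

$$\|x_{n+1}-w\|_n^2\le r^2-2\tau\Delta_n+2(S_0+q\tau)\delta+2r\sqrt{2q\tau\delta}.\tag{2.7}$$

The last term is at most $2S_n\delta+q\tau r^2/S_n$. Using $S_n+q\tau=S_{n+1}-\tau\le S_{n+1}$ and $\delta=\Delta_n-\Delta_{n+1}$, we obtain

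$$\|x_{n+1}-w\|_n^2+2(S_0+S_{n+1})\Delta_{n+1}\le\Big(1+\frac{q\tau}{S_n}\Big)r^2+2(S_0+S_n+q\tau)\Delta_n\le\Big(1+\frac{q\tau}{S_n}\Big)E_n.$$

Passing from $B_n$ to $B_{n+1}$ proves Equation 2.3. Equation 2.4 follows because $(S_n+q\tau)/S_{n+1}=1-\tau/S_{n+1}$.

Q.E.D.

We also need two facts, of a familiar kind, about the length of the steps.

**Lemma 2.2:** 1) Let $\nabla f$ have Lipschitz constant $L$ on $C$, and let $A_n\ge m_nI$. Then Equation 1.2 holds for every $t\in(0,1]$ with $t\alpha_n\le2(1-\sigma)m_n/L$. Hence an Armijo run has

$$\tau_n\ge\min\{\alpha_n,\ 2\theta(1-\sigma)m_n/L\}.$$

2) Let an Armijo run have $mI\le A_n\le MI$ with $m>0$, $\inf\alpha_n>0$, and $F(x_n)$ bounded below. If $\sum\tau_n<\infty$, then the run is a minimizing sequence. No Lipschitz condition is needed.

**Proof:** For 1), convexity of $h$ and Equation 2.6 give

$$F(x_n+tp_n)-F(x_n)\le-t\pi_n+\frac L2t^2\|p_n\|^2\le-t\pi_n\Big(1-\frac{Lt\alpha_n}{2m_n}\Big).$$

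For 2), convexity of $f$ and $h$ gives

$$F(x_n+tp_n)-F(x_n)\le-t\pi_n+t\,\|\nabla f(x_n+tp_n)-\nabla f(x_n)\|\,\|p_n\|.\tag{2.8}$$

This also shows that the Armijo step always exists. By Equation 2.6, $\|x_{n+1}-x_n\|^2\le\tau_n\delta_n/(\sigma m)$. Both $\tau_n$ and $\delta_n$ are summable, so $x_n$ converges in norm.

Since $t_n\to0$, the trial value $t=t_n/\theta$ was rejected for all large $n$. The rejected points have the same limit as $x_n$. Equation 2.8 and the continuity of $\nabla f$ therefore give $(1-\sigma)\pi_n\le o(1)\|p_n\|$. Together with $m\|p_n\|^2\le\bar\alpha\pi_n$, this implies $p_n\to0$ and $\pi_n\to0$. Equation 2.5 now shows that $\lim F(x_n)\le F(w)$ for every $w\in C$.

Q.E.D.

**Remark.** By part 1), the Lipschitz step-lengths of [9, Corollary 5.1] also produce runs with $\inf\tau_n>0$, provided $\alpha_n$ is bounded above and away from zero.

## 3. Minimizing sequences.

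We first take fixed bounds on the metrics. The set $C$ may be unbounded.

**Theorem 3.1:** Let $x^*$ minimize $F$, and let a run satisfy Equation 1.3 with constant $\kappa_n$. Write $\gamma=\gamma_n$ and $E_0=\|x_0-x^*\|^2+4S_0(F(x_0)-F^*)$. Then

$$F(x_n)-F^*\le\frac{3E_0}{2S_0}\Big(\frac{S_0}{S_n}\Big)^{\gamma},\qquad\|x_n-x^*\|^2\le3E_0\Big(\frac{S_n}{S_0}\Big)^{1-\gamma}.$$

If $\inf\tau_n>0$, these bounds are $O(n^{-\gamma})$ and $O(n^{1-\gamma})$.

**Proof:** We have $\tau_k/S_k=\gamma(S_{k+1}/S_k-1)\ge\gamma\log(S_{k+1}/S_k)$. Hence

$$\sum_{k<n}\frac{\tau_k}{S_{k+1}}\ge\sum_{k<n}\frac{\tau_k}{S_k}-\bar\alpha\sum_{k<n}\Big(\frac1{S_k}-\frac1{S_{k+1}}\Big)\ge\gamma\log\frac{S_n}{S_0}-1.$$

The product in Equation 2.4 is therefore at most $3(S_0/S_n)^\gamma$.

Q.E.D.

The same estimate allows the metrics to degenerate.

**Theorem 3.2:** Let $\kappa_n$ be nondecreasing and satisfy Equation 1.5. Let a run satisfy Equation 1.3 and $\tau_n\ge c\kappa_n^{-1/2}$ for some $c>0$. Then $F(x_n)\to\inf F$, whether or not the infimum is finite or attained.

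**Proof:** Otherwise some $w\in C$ has $\inf\Delta_n>0$, and Equation 2.4 gives $\sum\tau_k/S_{k+1}<\infty$. Since $\gamma_k$ is nonincreasing, $S_{k+1}\le T_{k+1}/\gamma_k\le2T_k/\gamma_k$. Therefore

$$\sum_k\gamma_k\log(T_{k+1}/T_k)\le\sum_k\gamma_k\tau_k/T_k<\infty.$$

For $0<u<1$ let $N(u)\le\infty$ be the number of indices with $\gamma_k>u$. These indices form an initial segment, and each has $\tau_k\ge cu/2$. With $c'=\min\{1,c/(2S_0)\}$ we get

$$T_{N(u)}/T_0\ge1+c'uN(u)\ge c'u\,(1+N(u)).$$

Consequently

$$\sum_k\gamma_k\log\frac{T_{k+1}}{T_k}=\int_0^1\log\frac{T_{N(u)}}{T_0}\,du\ge\log c'-1+\sum_k\gamma_k\log\frac{k+2}{k+1}.$$

The last series diverges by Equation 1.5, a contradiction.

Q.E.D.

**Remark.** By Lemma 2.2, the hypotheses on $\tau_n$ in both theorems hold for Armijo runs when $\nabla f$ is Lipschitz on $C$ and $\inf\alpha_n>0$.

## 4. Weak convergence.

**Theorem 4.1:** Let $F$ attain its minimum. Let a run satisfy Equation 2.2 for a reference sequence, where $\kappa_n$ is bounded and satisfies Equation 1.4. Suppose that either

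1) $\inf\tau_n>0$, or

2) the run is an Armijo run, $\inf\alpha_n>0$, and $\kappa_n$ is nonincreasing.

Then $x_n$ converges weakly to a minimizer. In case 1), moreover, $F(x_n)-F^*=o(1/n)$.

**Proof:** We first show that

$$\sum_n q_n\tau_n/T_n<\infty.\tag{4.1}$$

In case 1) this follows from $\tau_n/T_n=O(1/(n+1))$. In case 2), use $u\le2\log(1+u)$ on $[0,1]$ to obtain

$$\sum_{k\le n}\frac{\tau_k}{T_k}\le2\log\frac{T_{n+1}}{T_0}\le2\log(n+2)\le\sum_{k\le n}\frac2{k+1}.$$

Since $q_n$ is nonincreasing, summation by parts bounds the series in Equation 4.1 by $2\sum q_n/(n+1)$.

By Equations 2.3 and 4.1, $E_n=E_n(w)$ converges for every minimizer $w$. Thus $x_n$ and $S_n\Delta_n$ are bounded. If $\sum\tau_n=\infty$, then $\Delta_n\to0$. If not, we are in case 2), and Lemma 2.2 gives the same conclusion; it applies because $B_n\le B_0\prod_k(1+\varepsilon_k)$. Since $F$ is weakly lower semicontinuous, every weak cluster point is a minimizer.

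Uniqueness of the cluster point follows by the variable metric form of Opial's argument [7]. The positive operators $B_n/\prod_{k<n}(1+\varepsilon_k)$ decrease, so $B_n$ converges strongly to some $B\ge bI$. If $w$ and $w'$ are weak cluster points, then

$$E_n(w)-E_n(w')=\langle B_n(w'-w),\,2x_n-w-w'\rangle$$

converges. Its limits along the two subsequences are $-\langle B(w'-w),w'-w\rangle$ and $\langle B(w'-w),w'-w\rangle$. Hence $w=w'$.

For the rate, bound the last term of Equation 2.7 by $T_n\delta_n+2q_n\tau_nr^2/T_n$, and note that

$$T_n\delta_n\le T_{n+1}\delta_n=T_n\Delta_n-T_{n+1}\Delta_{n+1}+\tau_n\Delta_n.$$

Put $V_n=\|x_n-w\|_n^2+T_n\Delta_n$. Because $x_n$ and $q_n$ are bounded, we obtain

$$\tau_n\Delta_n\le V_n-V_{n+1}+O\big(\varepsilon_n+\delta_n+q_n\tau_n/T_n\big).$$

Thus $\sum\tau_n\Delta_n<\infty$. In case 1) the nonincreasing sequence $\Delta_n$ is then summable, and so it is $o(1/n)$.

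Q.E.D.

**Remark.** The choice $B_n=A_n$, $\kappa_n=1$ is the usual hypothesis of summable changes. The theorem allows any such sequence to be perturbed by relative amounts $(\log n)^{-1/2-\varepsilon}$, with no relation between successive perturbations.

## 5. Quadratic examples.

From now on $\mathcal H$ is infinite-dimensional. It is enough to give examples in a separable space, since they can be composed with an orthogonal projection. Unless stated otherwise, $0<\sigma<1$, $h=0$ and $\alpha_n=1$.

Given any sequence $x_n$, put $p_n=x_{n+1}-x_n$ and $\pi_n=-\langle\nabla f(x_n),p_n\rangle$. By Lemma 2.1, it is an Armijo run with $t_n=1$, for suitable metrics satisfying Equation 1.3, as soon as

$$\|p_n+\nabla f(x_n)\|^2\le2\nu_n\pi_n,\tag{5.1}$$

$$f(x_n)-f(x_{n+1})\ge\sigma\pi_n.\tag{5.2}$$

Let $\phi,\phi_1,\phi_2,\dots$ be orthonormal. Take $0<\lambda_j\le\ell=\min\{\frac12,1-\sigma\}$, square summable $c_j\ge0$, and real numbers $\zeta_n$. Set

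$$f(x)=\frac12\sum_j\lambda_j\langle x,\phi_j\rangle^2,\qquad x_n=\zeta_n\phi+\sum_jc_j(1-\lambda_j)^n\phi_j.\tag{5.3}$$

With $g_n=\nabla f(x_n)$ we have $p_n=-g_n+(\zeta_{n+1}-\zeta_n)\phi$ and $\pi_n=\|g_n\|^2$. The decrease in $f$ is at least $(1-\ell/2)\pi_n$, so Equation 5.2 holds.

**Theorem 5.1:** Let $\kappa_n$ be nonincreasing and violate Equation 1.4. Then some convex quadratic with a minimizer has both an unbounded Armijo run and a bounded Armijo run that does not converge weakly, each satisfying Equation 1.3. The second is also a run for minimization over a closed ball.

**Proof:** Monotonicity gives $\sum_j\nu_{2^j}=\infty$. We can therefore choose square summable $c_j\ge0$ with $\sum c_j\sqrt{\nu_{2^j}}=\infty$. Let $\lambda_j=\ell2^{-j}$. For $n\le2^j$ we have $(1-\lambda_j)^n\ge\frac12$, and hence $\|g_n\|\ge\lambda_jc_j/2$. Thus

$$\sum_{2^{j-1}<n\le2^j}\sqrt{\nu_n}\,\|g_n\|\ge\frac\ell4c_j\sqrt{\nu_{2^j}}.$$

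Equation 5.1 requires only that $|\zeta_{n+1}-\zeta_n|\le\sqrt{2\nu_n}\,\|g_n\|$, and these bounds have infinite sum. We may send $\zeta_n$ to infinity, or move it back and forth between $0$ and $1$ forever. In the second case, restricting the problem to a ball containing every $x_n$ leaves $x_n'=x_{n+1}$ unchanged.

Q.E.D.

The summability required of a reference sequence cannot be weakened either.

**Proposition 5.1:** Let $\varepsilon_n\ge0$ and $\sum\varepsilon_n=\infty$. Some convex quadratic with a minimizer has a bounded Armijo run that does not converge weakly, although $\frac23I\le A_n\le2I$ and $A_{n+1}\le(1+\varepsilon_n)A_n$.

**Proof:** Use Equation 5.3 with $c_j=1/j$, and define

$$A_n^{-1}x=x+\tfrac12\big(\langle w_n,x\rangle\phi+\langle\phi,x\rangle w_n\big),$$

where $w_n\perp\phi$, $\|w_n\|\le1$ and $\|w_{n+1}-w_n\|\le\varepsilon_n$. Then $\frac12I\le A_n^{-1}\le\frac32I$ and $A_n^{-1}\le A_{n+1}^{-1}+\frac12\varepsilon_nI\le(1+\varepsilon_n)A_{n+1}^{-1}$. This gives the stated bounds. The unit step has $\zeta_{n+1}-\zeta_n=-\frac12\langle w_n,g_n\rangle$.

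We choose $w_n$ in consecutive finite blocks. In block $j$, first move it along a segment from $0$ to $\pm\phi_j$, arriving at time $n_j$. Next choose $\lambda_j\le\ell$ so small that $(1-\lambda_j)^{n_j}\ge\frac34$. Hold $w_n$ fixed until $(1-\lambda_j)^n\le\frac14$, and then return it to $0$ along the segment.

Since $\langle\phi_j,g_n\rangle=c_j[(1-\lambda_j)^n-(1-\lambda_j)^{n+1}]$, this block moves $\zeta_n$ monotonically, in a direction of our choice, by an amount between $1/(4j)$ and $1/(2j)$. Suitable signs keep $\zeta_n$ bounded and make it cross $[0,1]$ infinitely often.

Q.E.D.

## 6. Slow convergence.

The remaining examples come from a smoothed maximum, a type of functional long used for lower bounds [13]. In $L^2(0,\infty)$ let $Q$ be the closed convex set $\{g\ge0:\int g\le1\}$, and put

$$h_0(x)=\sup_{g\in Q}\langle g,x\rangle,\qquad f_0(x)=\max_{g\in Q}\big(\langle g,x\rangle-\tfrac12\|g\|^2\big).$$

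Both are convex and attain the minimum $0$ at the origin. The gradient of $f_0$ is the projection onto $Q$, so it has Lipschitz constant $1$. We shall follow each ordinary gradient step by a small dilation, and obtain the dilation from the metric.

**Lemma 6.1:** Let $a_n$ and $G_n$ be positive and nonincreasing, and suppose that

$$D_n=2\sum_{j>n}a_j\sum_{k\ge j}a_kG_k<\infty.$$

Let $g_n$ equal $G_n$ on $(0,1/G_n)$ and $0$ elsewhere. Define

$$y_n=\frac1{a_n}\sum_{k>n}a_kg_k,\qquad x_n=y_n+g_n,$$

$$H_n=\frac1{a_n}\sum_{k>n}a_kG_k,\qquad\rho_n=\frac{a_n}{a_{n+1}}-1,\qquad P_n=G_n-\rho_nH_n.$$

Then:

1) $g_n=\nabla f_0(x_n)\in\partial h_0(y_n)$, $h_0(y_n)=H_n$, and $f_0(x_n)=H_n+G_n/2$;

2) $x_{n+1}-x_n=-g_n+\rho_ny_n$, and $\|y_n\|^2\le D_n/a_n^2$;

3) $-\langle g_n,x_{n+1}-x_n\rangle=P_n$, and $f_0(x_n)-f_0(x_{n+1})=P_n-\frac12(G_n-G_{n+1})$.

**Proof:** We have $\langle g_j,g_k\rangle=G_{\max(j,k)}$. By monotone convergence, the series for $y_n$ converges in $L^2$ and has the stated bound.

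The function $y_n$ is at most $H_n$, with equality on the supports of $g_n$ and $g_{n+1}$. Hence $\langle g,y_n\rangle\le H_n=\langle g_n,y_n\rangle$ for every $g\in Q$. This says both that $g_n\in\partial h_0(y_n)$ and that $g_n$ is the projection of $y_n+g_n$ onto $Q$, which gives 1).

The definitions give $x_{n+1}=(1+\rho_n)y_n$ and $H_{n+1}+G_{n+1}=(1+\rho_n)H_n$. The remaining identities follow by substitution.

Q.E.D.

**Theorem 6.1:** Let $\kappa_n\equiv\kappa>1$ and $0<\sigma<1$. There are a convex $f$ with Lipschitz gradient and $\min f=f(0)=0$, an Armijo run satisfying Equation 1.3, and $c>0$, such that for all $n$

$$F(x_n)\ge c(n+1)^{-\gamma},\qquad\|x_n\|^2\ge c(n+1)^{1-\gamma}.$$

For $\sigma=1$ the same bounds hold for a run with $f=0$ and $h=h_0$.

**Proof:** Let $K$ be a large integer. We use indices $n\ge K$ and renumber at the end. The constants in the $O$-terms depend on $\gamma$ and $\sigma$, but not on $K$. Take

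$$a_n=n^{\gamma-1},\qquad G_n=n^{-1-\gamma}(1+K/n).$$

Then $a_kG_k=k^{-2}+Kk^{-3}$. Its sum over $k\ge n$, or over $k>n$, is $n^{-1}[1+K/(2n)+O(1/n)]$. Also

$$\rho_n=(1-\gamma)n^{-1}[1+O(1/n)],\qquad G_n-G_{n+1}=O(n^{-2-\gamma}).$$

It follows that

$$P_n=n^{-1-\gamma}\Big[\gamma+\frac{(1+\gamma)K}{2n}+O(1/n)\Big]\ge\gamma n^{-1-\gamma}\Big[1+\frac Kn+O(1/n)\Big].\tag{6.1}$$

Comparison with integrals gives

$$D_n\le\frac{2n^{\gamma-1}}{1-\gamma}+\frac{(K+O(1))\,n^{\gamma-2}}{2-\gamma}.$$

Since $(1-\gamma)/(2-\gamma)\le\frac12$, we obtain

$$\rho_n^2\|y_n\|^2\le2(1-\gamma)n^{-1-\gamma}\Big[1+\frac K{4n}+O(1/n)\Big].\tag{6.2}$$

Suppose first that $\sigma<1$. We add one oscillating coordinate, which uses up the slack in the Armijo test. Let $f(x,z)=f_0(x)+z^2$, and consider the points $(x_n,(-1)^nb_n/2)$, where $b_n>0$ and

$$b_n^2=\frac{\gamma(1-\sigma)}\sigma\,n^{-1-\gamma}\Big(1+\frac K{2n}\Big).$$

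The sequence $b_n$ decreases, and $b_{n+1}/b_n=1+O(1/n)$. For these points $\pi_n=P_n+b_n(b_n+b_{n+1})/2$. Since $\nu\gamma/\sigma=1-\gamma$, Equation 6.1 gives

$$2\nu\pi_n\ge2(1-\gamma)n^{-1-\gamma}\Big[1+\frac K{2n}+O(1/n)\Big].$$

The left side of Equation 5.1 is $\rho_n^2\|y_n\|^2+(b_n-b_{n+1})^2/4$, and its second term is $O(n^{-3-\gamma})$. By Equation 6.2, Equation 5.1 holds for all $n\ge K$ once $K$ is large. Similarly

$$\delta_n-\sigma\pi_n\ge(1-\sigma)P_n-\tfrac12(G_n-G_{n+1})-\sigma b_n^2\ge(1-\sigma)\gamma n^{-1-\gamma}\Big[\frac K{2n}+O(1/n)\Big],$$

which gives Equation 5.2 for large $K$.

If $\sigma=1$, use the points $y_n$ instead. Their steps are $p_n=-g_{n+1}+\rho_ny_n$, and $-\langle g_{n+1},p_n\rangle=P_n-(G_n-G_{n+1})$. Now $\nu\gamma=1-\gamma$, so Equations 6.1 and 6.2 give Equation 2.1 with $v=-g_{n+1}$ when $K$ is large. Thus $-A_np_n=g_{n+1}\in\partial h_0(y_{n+1})$ for an admissible $A_n$. Hence $y_{n+1}$ solves Equation 1.1, and Equation 1.2 holds with equality at $t=1$.

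In both cases the objective is at least $H_n\ge n^{-\gamma}/2$. Taking the inner product with $g_n$ shows that the squared norm of the iterate is at least $H_n^2/G_n\ge n^{1-\gamma}/8$.

Q.E.D.

**Remark.** Few dimensions are needed to see this loss. Let $\sigma<1$ and $\gamma<\gamma'<1$. Choose $\beta>0$ with $\sigma\beta<(1-\sigma)\gamma'$ and $1-\gamma'<\nu(\gamma'+\beta)$; this is possible because $1-\gamma'<\nu\gamma'/\sigma$. With

$$a_n=n^{\gamma'-1},\qquad G_n=n^{-1-\gamma'},\qquad b_n^2=\beta n^{-1-\gamma'},$$

Equations 5.1 and 5.2 hold with a fixed relative margin for large $n$. They still hold if each $G_n$ is rounded up to an integer power of $1+\varepsilon$, for small $\varepsilon$, because $G_n$, $H_n$ and $D_n$ then change by factors of at most $1+\varepsilon$. The first $N$ iterates and gradients now span only $O(\log N)$ dimensions. Restricting $f$ to that span gives an error of order $N^{-\gamma'}$ at step $N$, with the starting point and the Lipschitz constant independent of $N$.

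**Theorem 6.2:** Let $\kappa_n$ be nonincreasing and violate Equation 1.4. Then $f_0$ has an Armijo run satisfying Equation 1.3 for which $nf_0(x_n)$ is unbounded.

**Proof:** Replacing $\nu_n$ by $\min\{\nu_n,1\}$, we may assume $\nu_n\le1$. For $n\ge1$ let

$$\rho_n=\frac{\nu_n}{20n},\qquad a_1=1,\qquad a_{n+1}=\frac{a_n}{1+\rho_n}.$$

Then $a_n\to0$, while $\sqrt n\,a_n$ is nondecreasing. Choose increasing integers $N_i$ with $2^{-i}/a_{N_i}\to\infty$, and put

$$\omega_n=\frac1n\sum_{j=1}^n\nu_j+\sum_{i\ge1}2^{-i}\min\Big\{\frac n{N_i},\frac{N_i}n\Big\},\qquad G_n=\frac{\omega_n}{n^2a_n}.$$

We have $\nu_n\le\omega_n\le2$. The sequence $\omega_n/n$ is nonincreasing and $n\omega_n$ is nondecreasing. Hence $G_n$ is nonincreasing and $n^3G_n$ is nondecreasing, so that $G_n-G_{n+1}\le3G_n/n$. Also $H_n\le2/(na_n)$, which gives $P_n\ge\frac9{10}G_n$. Equation 5.2 therefore holds from some index $n_0$ on.

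Next, $\sum_{j\le k}a_j\le2ka_k$, so $D_n\le4\sum_{k>n}a_k\omega_k/k$. The second part of $\omega_k$ contributes at most $2a_n$ to the last sum. The first part contributes at most

$$a_n+2\sum_{j>n}\frac{a_j\nu_j}j\le81a_n,$$

since $a_j\nu_j/j=20a_j\rho_j\le40(a_j-a_{j+1})$. Thus $D_n\le400a_n$, and

$$\rho_n^2\|y_n\|^2\le\frac{\nu_n^2}{n^2a_n}\le\nu_nG_n\le2\nu_nP_n.$$

This is Equation 5.1. Start the run at $x_{n_0}$; the renumbering is admissible because $\kappa_n$ is nonincreasing. For $N=N_i$,

$$Nf_0(x_N)\ge NH_N\ge\frac{2^{-i}N^2}{a_N}\sum_{k>N}k^{-3}\ge\frac{2^{-i}}{8a_N}\longrightarrow\infty.$$

Q.E.D.

**Theorem 6.3:** Let $\kappa_n$ be nondecreasing and violate Equation 1.5. Then $f_0$ has an Armijo run satisfying Equation 1.3 with $f_0(x_n)\to1$, although $\min f_0=0$.

**Proof:** Necessarily $\kappa_n\to\infty$. For $n\ge1$ put

$$d_n=\frac8{n^2}\sum_{k=1}^n\big(\kappa_k^{-1/2}+k^{-1/2}\big),\qquad U_n=1+\sum_{k\ge n}d_k.$$

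Reversing the order of summation shows that $\sum d_n<\infty$. Moreover $d_n$ decreases, $n^2d_n$ increases to infinity, and $d_n\ge8/(n\sqrt{\kappa_n})$. Take

$$a_n=\frac1n,\qquad G_n=d_n+\frac{U_{n+1}}{n+1}.$$

Since $a_kG_k=U_k/k-U_{k+1}/(k+1)$, we find

$$\rho_n=\frac1n,\qquad H_n=\frac{nU_{n+1}}{n+1},\qquad P_n=d_n,\qquad D_n\le\frac{2U_n}n.$$

For large $n$ we have $U_n\le2$ and $\nu_n\ge\sqrt{\kappa_n}/4$. Then

$$\rho_n^2\|y_n\|^2\le\frac4n\le2\nu_nP_n,\qquad G_n-G_{n+1}\le\frac{3d_n}n+\frac2{n^2}=o(P_n).$$

So Equations 5.1 and 5.2 hold from some index $n_0$ on. For $0\le n<n_0$ use $a_n=a_{n_0}$ and $G_n=G_{n_0}$ instead. This leaves the later points unchanged. The earlier steps have $\rho_n=0$ and $G_n=G_{n+1}$, so they too satisfy both conditions. Finally, $f_0(x_n)=H_n+G_n/2\to1$.

Q.E.D.

## 7. Relative errors.

Lemma 2.1 identifies a change of metric with a relative error in the step. Our results therefore apply to the inexact proximal point method

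$$\xi_{n+1}\in\partial h(x_{n+1}),\qquad\|x_{n+1}-x_n+\alpha\xi_{n+1}\|\le\eta_n\|x_{n+1}-x_n\|,\tag{7.1}$$

where $\alpha>0$ is fixed and $x_0\in C$.

Rockafellar's criterion [14], which serves for all maximal monotone operators, requires $\sum\eta_n<\infty$. An example of divergence under a constant relative error is given in [10]. As we recall it, the exponent $\sqrt{1-\eta^2}$ below already appears in the computer-assisted worst-case study [2], and we claim no priority for that special case.

**Corollary 7.1:** Let $\mathcal H$ be infinite-dimensional, and let $\eta_n\in[0,1)$ be nonincreasing. Then all sequences satisfying Equation 7.1, for all $h$ that attain their minimum, converge weakly to a minimizer if and only if

$$\sum_n\frac{\eta_n^2}{n+1}<\infty.$$

If $\eta_n\equiv\eta>0$, then $h(x_n)-\min h=O\big(n^{-\sqrt{1-\eta^2}}\big)$ for all such sequences, and one of them has exactly this order.

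**Proof:** Put $\mu_n=\sqrt{1-\eta_n^2}$, $p=x_{n+1}-x_n$ and $v=-\alpha\xi_{n+1}/\mu_n$. On squaring, the inequality in Equation 7.1 becomes Equation 2.1 with $1+\nu_n=1/\mu_n$, that is, with $\kappa_n=(1+\eta_n)/(1-\eta_n)$. The sequences in question are thus exactly the runs satisfying Equation 1.3 with $f=0$, $\sigma=t_n=1$ and $\alpha_n=\alpha/\mu_n$. Here $\gamma_n=\mu_n$.

Theorems 4.1 and 3.1 give the positive statements. Theorem 6.1, with $h_0$ multiplied by $\sqrt{1-\eta^2}/\alpha$, shows that the rate is attained.

If the series diverges, use the construction of Theorem 5.1 with $\eta_n$ in place of $\sqrt{2\nu_n}$. There $\|p_n+g_n\|\le\eta_n\|g_n\|\le\eta_n\|p_n\|$. Moreover $g_n=\alpha\nabla h(x_{n+1})$, where $h$ is the quadratic of Equation 5.3 with $\lambda_j$ replaced by $\lambda_j/[\alpha(1-\lambda_j)]$. So Equation 7.1 holds for a divergent sequence.

Q.E.D.

Three limits of these results should be noted. Necessity has been proved only for monotone bounds $\kappa_n$, and we make no claim of necessity in a space of fixed finite dimension. Also, the exponent $\gamma$ has been shown to be exact for Armijo steps and for proximal steps. For a prescribed step below $2m/L$, Theorem 3.1 gives an upper bound, but we have not determined the exact exponent.
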